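\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\kG}{\mathcal{G}}
\newcommand{\kP}{\mathcal{P}}
\newcommand{\kPs}{\mathcal{P}_{\rm sign}}
\newcommand{\kN}{\mathcal{N}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vbeta}{\bm{\beta}}
\newcommand{\vbetah}{\widehat{\bm{\beta}}}
\newcommand{\vthetah}{\widehat{\bm{\theta}}}
\newcommand{\vDelta}{\bm{\Delta}}
\newcommand{\Yw}{\widetilde{Y}}

\begin{document}

\title{\large\bf The Price of Model-Free Honest Inference for Optimal
Treatment Regimes in High Dimension}
\author{Claude}
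\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a coefficient of an optimal linear
treatment regime can be inferred in high dimension when the size of the
treatment effect is not modeled. Suppose that the regime uses $s$ of $p$
covariates, and that the effect and the covariate density have smoothness
$\ell\ge1$ in one continuous covariate. For $p\ge n$ and $s\le p^\nu$ with
$\nu<1/2$, we prove that the minimax length of an honest confidence interval is
of order
\[
n^{-\ell/(2\ell+1)}+(s\log p/n)^{(2\ell-1)/(2\ell+1)}.
\]
In the cube-root case $\ell=1$, one coefficient is therefore as hard to estimate
as the whole vector, and debiasing is impossible. The lower bound holds at a
single-index model with known, independent covariates. The upper bound is
attained in $O(np)$ operations, without a consistent starting value or a sparse
inverse Hessian. We also obtain the optimal rate for simultaneous inference on a
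group of variables, and a valid wild bootstrap. For regimes that are not sparse,
the minimax length is $n^{-\ell/(2\ell+1)}+(p/n)^{\ell^2/(2\ell+1)}$, up to
logarithms.
\end{abstract}

\section{Introduction}

A central task of precision medicine is to find the rule that assigns treatments
to patients, on the basis of their recorded characteristics, with the best mean
outcome. One can fit a model for the outcome and read the rule from the fit
\citep{QM11}. One can also maximize an estimate of the mean outcome over a class
of simple rules \citep{ZTLD12,ZZRK12,KT18}. The second route is attractive
because the best rule depends only on the sign of the treatment effect, and the
sign may be simple when the size is not.

When the candidate covariates number in the thousands, it is important to know
which of them the rule needs. \citet{WWF21} formulated this as simultaneous
inference on a group of coefficients. They pointed out that direct methods have
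nonstandard rates and are hard to use for inference in high dimension, and they
turned to a single-index model for the treatment effect. Under that model they
derived honest root-$n$ intervals. Their theory concerns a local solution near
the truth and assumes a sparse inverse Hessian, and their bandwidth conditions
imply $s=o(n^{1/16})$. Related root-$n$ results rest on a single-index model
with an elliptical design \citep{EBR21}, or concern the minimizer of a surrogate
loss \citep{LCNSZ22}. The question behind their choice remains: what can be
inferred about the rule in high dimension without the model?

In fixed dimension the answer is classical, since the problem has the form of
maximum score estimation \citep{Man75}. The direct estimator converges at the
rate $n^{-1/3}$ \citep{KP90}. With smoothness $\ell$ in one continuous covariate,
the optimal rate is $n^{-\ell/(2\ell+1)}$ \citep{Hor92,Hor93}, and \citet{WW21}
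used smoothing to construct intervals for treatment regimes. In high dimension,
\citet{MBR21} and \citet{FNZ22} showed that the Euclidean error of the whole
vector is, up to logarithms, $(s/n)^{1/3}$ in the first case and
$(s/n)^{\ell/(2\ell+1)}$ in the second. The closest work on inference is that of
\citet{FDNZ24}, who constructed a smoothed decorrelated score test. It assumes a
sparse decorrelation vector and works where the error in the other coefficients
is negligible. To our knowledge it was not known how large that region is, what
is achievable outside it, or whether a cube-root estimator can be debiased at
all. In linear regression the corresponding minimax length is
$n^{-1/2}+s\log p/n$ \citep{CG17}.

We answer these questions with matching upper and lower bounds. For one
coefficient the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
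\hline
Setting & Minimax length & First term attainable iff\\
\hline
$p\ge n$, $s\le p^\nu$, $\nu<1/2$ &
$n^{-\frac{\ell}{2\ell+1}}+(s\log p/n)^{\frac{2\ell-1}{2\ell+1}}$ &
$s\log p\lesssim n^{\frac{\ell-1}{2\ell-1}}$\\
$s=p<n$ &
$n^{-\frac{\ell}{2\ell+1}}+(p/n)^{\frac{\ell^2}{2\ell+1}}$ &
$p\lesssim n^{\frac{\ell-1}{\ell}}$\\
\hline
\end{tabular}
\end{center}
The first row is sharp up to constants, and the second up to logarithms. When
$\ell=1$, each row equals the Euclidean error of the whole vector. When $\ell=2$,
the critical sparsity is $n^{1/3}/\log p$. The familiar $\sqrt n/\log p$ appears
only as $\ell\to\infty$. The first lower bound applies to the length of an
interval \emph{at} a smooth single-index model, with the law of the covariates
known. Thus no interval can remain valid without the model and recover the
root-$n$ rate when the model happens to hold.

Our constructions draw on several earlier ideas. The initial estimator shrinks a
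band around the current rule, as in the localization methods of \citet{ABL17} and
\citet{ZSA20} and the multi-round smoothing of \citet{CJLZ24}. The correction is
the one-step debiasing of \citet{ZZ14} and \citet{vdG14}. \citet{JM14} avoided a
sparse inverse in linear regression by working with the observed Gram matrix.
Here the Hessian involves the unknown slope of the effect, so we need another
device. We threshold each term of a stochastic Neumann series, whose
unthresholded form was used by \citet{ABH17}. The sparse lower bound uses a
mixture over supports, as in \citet{CG17}. Its new ingredient is a perturbation
of the size of the effect that exactly conceals a change in the rule. The
nonsparse upper bound estimates a Taylor expansion without bias \citep{Nem00},
and truncates across resolutions in the spirit of \citet{RLTV08}. The threshold
$n^{1-1/\ell}$ is also known for smooth functionals of a Gaussian mean
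\citep{Nem00,KZ21}.

Section 2 describes the framework and the procedure. Section 3 states the
results, and Section 4 discusses their scope. The supplementary material, which
follows the references, contains the regularity conditions and all proofs.

\section{Methodology}

\subsection{A Model-Free Framework}

We observe $n$ independent copies of $(\vx,A,Y)$ from a randomized trial. The
treatment $A\in\{0,1\}$ is a fair coin independent of the covariates $\vx$ and
the potential outcomes, and large outcomes $Y$ are desirable. With
$\Yw=2(2A-1)Y$, the treatment effect is $\tau(\vx)=\E(\Yw\mid\vx)$. Write
$\vx=(t,\vz)$, where $\vz\in\mathbb R^p$ may include an intercept and discrete
variables, and $t$ has a conditional density $\varrho(t\mid\vz)$. As in
\citet{WWF21}, the coefficient of $t$ is normalized to one. The rule that treats
when $t+\vz^T\vb>0$ has, up to an additive constant, the value
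\[
V(\vb)=\E\{\tau(\vx)\,I(t+\vz^T\vb>0)\}.
\]
With $q(t,\vz)=\tau(t,\vz)\varrho(t\mid\vz)$, its gradient is
\begin{equation}\label{score}
S(\vb)=\E\{q(-\vz^T\vb,\vz)\,\vz\}.
\end{equation}

Let $\kP$ be the class of laws that satisfy conditions (A1)--(A3) of Section S1.
They require finitely many moments, H\"older smoothness of order $\ell\ge1$ for
$q(\cdot,\vz)$, and an $s$-sparse vector $\vbeta_0$ with $\|\vbeta_0\|_2\le R$
such that
\begin{equation}\label{curv}
(\vbeta_0-\vb)^TS(\vb)\ge M^{-1}\|\vb-\vbeta_0\|_2^2
\qquad\text{whenever }\|\vb\|_2\le2R.
\end{equation}
Then $\vbeta_0$ is the unique maximizer of $V$ on this ball. No smoothness or
sparsity of $\tau$ as a function of $\vz$ is assumed.

Let $\kPs\subset\kP$ consist of the laws with
$\tau(\vx)(t+\vz^T\vbeta_0)\ge0$ for all $\vx$. For these laws the linear rule is
optimal among all regimes. Condition \eqref{curv} follows from this sign
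restriction, a margin condition and a nondegenerate design
(Lemma~\ref{lem:margin}). It does not require $V$ to be concave. We prove the
upper bounds on $\kP$ and the lower bounds on $\kPs$.

For a nonempty group $\kG\subset\{1,\ldots,p\}$, a confidence set for
$\vbeta_{0,\kG}=(\beta_{0j})_{j\in\kG}$ is \emph{honest} on a class if it has
coverage at least $1-\alpha$ under every law in the class. Throughout,
\[
L=\log(p\vee n),\qquad
h_*=\Big(\frac{sL}{n}\Big)^{1/(2\ell+1)},\qquad
h_\kG=\Big(\frac{\log(2|\kG|)}{n}\Big)^{1/(2\ell+1)}.
\]

\subsection{Thresholded Smoothed Estimation}

Let $K$ be an infinitely differentiable kernel supported on $[-1,1]$, with
$\int K=1$ and $\int u^iK(u)\,du=0$ for integers $1\le i<\ell$. Put
$K_h^{(k)}(u)=h^{-k-1}K^{(k)}(u/h)$. For an integer $0\le k<\ell$, one observation
gives the random $k$-linear map
\[
U_{k,h}(\vb)[\vv_1,\ldots,\vv_k]
=\Yw\,K_h^{(k)}(t+\vz^T\vb)\,\vz\prod_{i=1}^k\vz^T\vv_i .
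\]
Its mean $S_{k,h}(\vb)$ is a smoothed version of $\nabla^kS(\vb)$. For a batch of
observations, $\med_B$ denotes the coordinatewise median of the means of $B$
equal blocks. Let $T(\cdot,\lambda)$ be coordinatewise soft thresholding at level
$\lambda$, and let $\Pi$ be projection onto the ball of radius $R$. Set
\[
B=\lceil40L\rceil,\qquad \eta=M^{-5},\qquad \kappa=1-M^{-6}/4 .
\]
The tuning constants $c_1$ (small) and $C_1,C_2$ (large) depend only on
$(\ell,M,R,K)$. We take $n$ to be a multiple of three and split the sample into
three equal parts.

For $m\ge0$ let
\[
r_m=R\kappa^m,\quad h_m=(c_1r_m)^{1/\ell},\quad \lambda_m=c_1r_m/\sqrt s,\quad
n_m=\lceil C_1B/(h_m\lambda_m^2)\rceil .
\]
Start from $\vb_0=\bm0$. At step $m$, take $n_m$ unused observations from the
first part and set
\begin{equation}\label{iter}
\vb_{m+1}=\Pi\,T\big(\vb_m+\eta\,\med_B\{U_{0,h_m}(\vb_m)\},\ \lambda_m\big).
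\end{equation}
Stop when too few observations remain. The estimator $\vbetah$ keeps the $s$
entries of the last iterate that are largest in absolute value.

\subsection{Inference on the Optimal Linear Rule}

If $\ell=1$, we take $\widetilde\beta_j=\widehat\beta_j$. Suppose that $\ell>1$,
and let $H=-S_{1,h_*}(\vbetah)$, a symmetric matrix. We approximate the $j$th
column of $H^{-1}$ from the second part of the sample. Let $\vv_0=\ve_j$ be the
$j$th unit vector. For $0\le m<m_*=\lceil\log(n/L)/(1-\kappa)\rceil$, take
$\lfloor n/\{6(m+1)^2\}\rfloor$ unused observations and set
\begin{equation}\label{neumann}
\vv_{m+1}=T\big(\vv_m+\eta\,\med_B\{U_{1,h_*}(\vbetah)[\vv_m]\},\ \mu_m\big),
\qquad \mu_m=C_2(m+1)\kappa^m\sqrt{\frac{L}{nh_*^3}} .
\end{equation}
Put $\vthetah_j=\eta\sum_{m<m_*}\vv_m$. The same batches serve for all $j$.

For an observation $i$ in the third part and a bandwidth $h$, let
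\[
\xi_{ij}=\Yw_i\,K_h^{(0)}(t_i+\vz_i^T\vbetah)\,\vz_i^T\vthetah_j .
\]
With $h=h_\kG$ and $B_\kG=\lceil8\log(2|\kG|/\alpha)\rceil$, the debiased
estimator is
\begin{equation}\label{debias}
\widetilde\beta_j=\widehat\beta_j+\med_{B_\kG}\{\xi_{ij}\},\qquad j\in\kG .
\end{equation}
Each observation enters one step only, so the whole procedure takes
$O(np|\kG|)$ arithmetic operations and kernel evaluations.

\section{Statistical Properties}

Fix $\alpha\in(0,1/3)$. The letters $c$ and $C$ denote positive constants that
depend only on $\alpha$, $\ell$, $K$ and the constants in the conditions being
used.

\subsection{Theory for Estimation}

Although $V$ need not be concave, the iteration \eqref{iter} converges from the
origin.

\begin{theorem}\label{thm:est}
Under every $P\in\kP$, with probability at least $1-e^{-2L}$,
\[
\|\vbetah-\vbeta_0\|_2\le Ch_*^\ell,\qquad
\|\vbetah-\vbeta_0\|_1\le C\sqrt s\,h_*^\ell .
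\]
\end{theorem}

\noindent{\it Remark 1.} The exponent is that of \citet{MBR21} and \citet{FNZ22}.
What we need from Theorem~\ref{thm:est} is that it holds on all of $\kP$, with no
extra logarithm, for an estimator that can be computed.

\subsection{Theory for Inference}

The next lemma solves a linear system in the \emph{population} matrix $H$, in
maximum norm, without any sparsity of $H^{-1}$.

\begin{lemma}\label{lem:inv}
Let $\ell>1$ and $sL\le cn$. Under every $P\in\kP$, with probability at least
$1-2e^{-2L}$, the bounds of Theorem~\ref{thm:est} hold and, for all $j$,
\[
\|\vthetah_j\|_2\le C,\qquad
\|H\vthetah_j-\ve_j\|_\infty\le C\sqrt{L/(nh_*^3)} .
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $sL\le cn$, and define
\[
\rho_n=\Big(\frac{\log(2|\kG|)}{n}\Big)^{\frac{\ell}{2\ell+1}}
+\Big(\frac{s\log(p\vee n)}{n}\Big)^{\frac{2\ell-1}{2\ell+1}} .
\]
Then
\[
\inf_{P\in\kP}P\Big(\max_{j\in\kG}|\widetilde\beta_j-\beta_{0j}|\le C\rho_n\Big)
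\ge1-\alpha .
\]
\end{theorem}

The intervals $\widetilde\beta_j\pm C\rho_n$ are thus honest in finite samples.
They give a level-$\alpha$ test of $H_{0,\kG}:\vbeta_{0,\kG}=\bm0$, with power at
least $1-\alpha$ when $\|\vbeta_{0,\kG}\|_\infty>2C\rho_n$.

With a smaller bandwidth the critical value can be taken from the data. Let
$\bar\xi_j$ be the mean of the $\xi_{ij}$. Let $c^*_{1-\alpha}$ be the conditional
$(1-\alpha)$-quantile of
$\max_{j\in\kG}|(3/n)\sum_i\zeta_i(\xi_{ij}-\bar\xi_j)|$, where the $\zeta_i$ are
independent standard normal multipliers.

\begin{corollary}\label{cor:boot}
Let $\ell>1$ and $sL=o(n)$. Choose $h$ so that
\[
(h^\ell+h_*^{2\ell-1})\sqrt{nh\log(2|\kG|)}\to0,\qquad \log^7(n|\kG|)=o(nh).
\]
Then, uniformly over the laws in $\kP$ that satisfy (A4),
\[
P\Big(\max_{j\in\kG}|\widehat\beta_j+\bar\xi_j-\beta_{0j}|\le c^*_{1-\alpha}\Big)
\to1-\alpha,\qquad
c^*_{1-\alpha}=O_p\Big(\sqrt{\frac{\log(2|\kG|)}{nh}}\Big).
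\]
\end{corollary}

\noindent{\it Remark 2.} Suppose that $|\kG|$ is fixed and $sL\le n^{1-\epsilon}$
for some $\epsilon>0$. The conditions then hold when $(nh)^{-1/2}=a_n\rho_n$ and
$a_n\to\infty$ slowly. Asymptotically exact coverage therefore costs an
arbitrarily slowly growing factor.

\subsection{Lower Bounds}

The next theorem shows that neither term of $\rho_n$ can be reduced. Condition
(B) of Section S1 describes a smooth single-index model
$\tau(\vx)=f_0(t+\vz^T\vbeta_0)$ with independent covariates. It allows normal
errors and binary outcomes.

\begin{theorem}\label{thm:lower}
Let $4\le s\le p$ and $sL\le n$. Let $P_0$ satisfy (B) with
$\vbeta_{0,\kG}=\bm0$, and let $M$ exceed a constant determined by $\ell$, $R$ and
(B). Define
\[
\underline\rho_n=\Big(\frac{\log(2|\kG|)}{n}\Big)^{\frac{\ell}{2\ell+1}}
+\Big(\frac{s\log(1+p/s^2)}{n}\Big)^{\frac{2\ell-1}{2\ell+1}} .
\]
The following statements hold even if the law of $\vx$ is known.
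\begin{enumerate}
\item[(1)] Every confidence set for $\vbeta_{0,\kG}$ that is honest on $\kPs$ has
diameter at least $c\underline\rho_n$ in maximum norm, with $P_0$-probability at
least $1-3\alpha$.
\item[(2)] Every test of $H_{0,\kG}$ with level $\alpha$ on $\kPs$ has power at
most $2\alpha$ at some law in $\kPs$ with
$\|\vbeta_{0,\kG}\|_\infty\ge c\underline\rho_n$.
\item[(3)] Every estimator of $\vbeta_{0,\kG}$ has error at least
$c\underline\rho_n/2$ in maximum norm, with probability at least $1/3$, at some
law in $\kPs$.
\end{enumerate}
\end{theorem}

If $p\ge n$ and $s\le p^\nu$ for a fixed $\nu<1/2$, then
$\underline\rho_n\asymp\rho_n$. Theorems~\ref{thm:upper} and \ref{thm:lower} then
give the minimax rate for intervals, tests and estimators, for groups of every
size.

\medskip
\noindent{\it Remark 3.} The second term has the following origin. Let
$r=t+\vz^T\vbeta_0$, and let $w$ be a standardized sum of about $s$ unknown
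covariates. In a band $|r|\le h$, replace the effect $r$ by roughly
\[
(r+\gamma w+\vartheta z_j)\{1-(\vartheta/\gamma)z_jw\}.
\]
The first factor moves the $j$th coefficient by $\vartheta$. The second changes
only the size of the effect. The average of the product over $w$ is again $r$.
Smoothness permits $\gamma\asymp h^\ell$ and $\vartheta/\gamma\asymp h^{\ell-1}$,
and $w$ cannot be found while $nh^{2\ell+1}\ll s\log p$. This gives
$\vartheta\asymp h_*^{2\ell-1}$.

\medskip
\noindent{\it Remark 4.} Part (1) holds at $\vbeta_0=\bm0$ and an infinitely
differentiable link. Honest intervals therefore cannot adapt to greater sparsity,
greater smoothness, or the validity of the single-index model. The proof also
gives the converse reading. An interval that is valid at $P_0$ and has length
$o_p(\underline\rho_n)$ there has coverage at most $2\alpha+o(1)$ at some law
whose optimal regime is exactly linear and $s$-sparse.

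\medskip
The second term of $\underline\rho_n$ weakens when $s\gg\sqrt p$. A different
obstruction is present whatever the ratio of $s$ to $p$.

\begin{theorem}\label{thm:lower2}
Let $C\log n\le s\le p$ and $sL\le n$, and let $M$ and $n$ be sufficiently large.
Put
\[
\rho_n'=(\log n)^{-\ell/2}\Big(\frac{s\log(ep/s)}{n}\Big)^{\frac{\ell^2}{2\ell+1}}.
\]
Every interval for $\beta_{01}$ that is honest on $\kPs$ has length at least
$c\rho'_n$, with probability at least $1-3\alpha$, at some law in $\kPs$. Every
estimator of $\beta_{01}$ has error at least $c\rho_n'/2$, with probability at
least $1/3$, at some law in $\kPs$.
\end{theorem}

For $\ell=1$, the rate $\rho_n'$ is within a factor $C(\log n)^{5/6}$ of the
Euclidean error $h_*$. Up to that factor, a cube-root estimator cannot be
debiased anywhere in this range of $(s,p)$.

\subsection{Theory without Sparsity}

When $s=p$, the bound of Theorem~\ref{thm:lower2} can be attained. The estimator
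replaces \eqref{debias} by a higher-order correction with several bandwidths, and
is constructed in Section S5.

\begin{theorem}\label{thm:dense}
Let $s=p$ and $p\log n\le cn$. For each $j$ there is a polynomial-time estimator
$\check\beta_j$ such that
\[
\inf_{P\in\kP}P\Big[|\check\beta_j-\beta_{0j}|\le
C(\log n)^C\big\{n^{-\frac{\ell}{2\ell+1}}+(p/n)^{\frac{\ell^2}{2\ell+1}}\big\}\Big]
\ge1-\alpha .
\]
\end{theorem}

The first term is necessary by Theorem~\ref{thm:lower}. The second is necessary,
up to logarithms, by Theorem~\ref{thm:lower2}. When $p<C\log n$ it exceeds the
first by at most a logarithmic factor.

\section{Discussions}

The results use $\Yw$ only through its first conditional moments and, for the
bootstrap, its tails. With $\Yw\in\{-1,1\}$ they apply to the maximum score model
and to the best linear classifier under zero-one loss. If the propensity score
$\pi(\vx)$ is known, one may take $\Yw=4\{A-\pi(\vx)\}Y$. Its conditional mean is
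$4\pi(1-\pi)\tau$. This has the sign of $\tau$, although it is in general not of
single-index form even when $\tau$ is. We have not treated estimated propensity
scores.

Some limitations remain. For $\ell>1$, our bounds do not determine the minimax
length throughout the range $\sqrt p\ll s\ll p$. The logarithmic factors in
Theorems~\ref{thm:lower2} and \ref{thm:dense} do not match. The procedure uses
the constants that define $\kP$, and its tuning was chosen to keep the proofs
short. We have not studied its numerical performance.

\section*{Supplementary material}
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

Section S1 lists the conditions and Section S2 collects three lemmas. Sections
S3--S5 prove the results in the order in which they were stated.

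\section{Regularity Conditions}

Fix $\ell\ge1$, $M\ge1$ and $R>0$, and let $\bar\ell=\lceil\ell\rceil$. The
H\"older norm $\|F\|_{(\ell)}$ is the smallest number that bounds $|F^{(k)}|$ for
all $0\le k<\ell$ and also bounds
$|F^{(\bar\ell-1)}(t)-F^{(\bar\ell-1)}(t')|/|t-t'|^{\ell-\bar\ell+1}$. For
matrices and multilinear maps, $\|\cdot\|$ is the operator norm. Below, $\vu$
ranges over unit vectors.

\begin{enumerate}
\item[(A1)] $\E(\Yw^2\mid\vx)\le M$, $\varrho(t\mid\vz)\le M$ and
$\E|\vu^T\vz|^{2\bar\ell}\le M$.
\item[(A2)] $\|q(\cdot,\vz)\|_{(\ell)}\le M$ for every $\vz$.
\item[(A3)] Inequality \eqref{curv} holds for some $\vbeta_0$ with
$\|\vbeta_0\|_0\le s$ and $\|\vbeta_0\|_2\le R$.
\item[(A4)] $\E\{\exp(\Yw^2/M)\mid\vx\}\le2$ and
$\E\exp\{(\vu^T\vz)^2/M\}\le2$. With
$q_2(t,\vz)=\E(\Yw^2\mid\vx)\varrho(t\mid\vz)$, we have
$\E\{(\vu^T\vz)^2q_2(y-\vz^T\vb,\vz)\}\ge1/M$ for $|y|\le1$ and $\|\vb\|_2\le R$.
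\end{enumerate}
Condition (A4) is used only in Corollary~\ref{cor:boot}. The lower bounds start
from a law $P_0$ with the following properties.
\begin{enumerate}
\item[(B)]
\begin{enumerate}
\item[(a)] $t\sim N(0,1)$ is independent of $\vz$. The entries of $\vz$ are
independent, with a fixed, symmetric, nondegenerate law on $[-1,1]$.
\item[(b)] $\tau(\vx)=f_0(t+\vz^T\vbeta_0)$, where $\|\vbeta_0\|_0\le s/2$ and
$\|\vbeta_0\|_2\le R/2$. The link has $\bar\ell+2$ bounded derivatives, and
$f_0(r)\,\sgn(r)\ge c_0\min(|r|,1)$.
\item[(c)] $\E(\Yw^2\mid\vx)\le C_0$ and $\sup|f_0|\le1/(4C_0)$. Some function
$\psi(\vx,A,Y)$ satisfies $|\psi|\le C_0$, $\E(\psi\mid\vx,A)=0$ and
$\E(\Yw\psi\mid\vx)=1$.
\end{enumerate}
\end{enumerate}

\noindent{\it Remark (a).} Part (c) says that the noise is not small compared
with the effect. In the model $Y=g(\vx)+(A-1/2)\tau(\vx)+\epsilon$ of
\citet{WWF21}, with bounded $g$ and independent normal $\epsilon$, take
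$\psi=(2A-1)\sgn(\epsilon)/(2\E|\epsilon|)$. For a binary $Y$ whose conditional
mean $\mu$ is bounded away from 0 and 1, take
$\psi=(2A-1)(Y-\mu)/\{2\mu(1-\mu)\}$.

\section{Some useful lemmas}

\begin{lemma}\label{lem:kernel}
Let $P\in\kP$, $0\le k<\ell$ and $h>0$. For all $\vb,\vv$ and all unit vectors
$\vu,\vv_1,\ldots,\vv_k$:
\begin{enumerate}
\item[(1)] $\|\nabla^kS(\vb)\|\le C$ and
$\|S_{k,h}(\vb)-\nabla^kS(\vb)\|\le Ch^{\ell-k}$.
\item[(2)] $\E\{\vu^TU_{k,h}(\vb)[\vv_1,\ldots,\vv_k]\}^2\le Ch^{-2k-1}$.
\item[(3)] For $\ell'=\ell$ and for $\ell'=\ell\wedge2$,
\[
\Big\|S(\vb+\vv)-\sum_{0\le i<\ell'}\nabla^iS(\vb)[\vv,\ldots,\vv]/i!\Big\|_2
\le C\|\vv\|_2^{\ell'}.
\]
\item[(4)] $S$ is $M^2$-Lipschitz and $S(\vbeta_0)=\bm0$. If $\ell>1$, then
$\nabla S$ is H\"older continuous of order $(\ell-1)\wedge1$ with constant $C$,
and the eigenvalues of $-\nabla S(\vbeta_0)$ lie in $[M^{-1},M^2]$.
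\end{enumerate}
\end{lemma}

\begin{proof}
Let $q^{(k)}$ be the $k$th derivative in $t$, and put
$W=\vu^T\vz\prod_i\vz^T\vv_i$. By (A1) and H\"older's inequality, $\E W^2\le M$.
Differentiation of \eqref{score} and integration by parts give
\begin{align*}
\vu^T\nabla^kS(\vb)[\vv_1,\ldots,\vv_k]&=(-1)^k\E\{Wq^{(k)}(-\vz^T\vb,\vz)\},\\
\vu^TS_{k,h}(\vb)[\vv_1,\ldots,\vv_k]
&=(-1)^k\E\Big\{W\int K(y)\,q^{(k)}(hy-\vz^T\vb,\vz)\,dy\Big\}.
\end{align*}
By (A2) and the vanishing moments of $K$, the integral is within $Ch^{\ell-k}$ of
$q^{(k)}(-\vz^T\vb,\vz)$. This proves (1). Integrating first over $t$ bounds the
moment in (2) by $M^2\,\E W^2\int(K_h^{(k)})^2$. The Taylor remainder of $q$ is at
most $M|\vz^T\vv|^{\ell'}$, and $\ell'+1\le2\bar\ell$, which gives (3).

The continuity claims in (4) follow in the same way, using
$\E(\vu^T\vz)^2\le M$. Finally, put $\vb=\vbeta_0-a\vu$ in \eqref{curv} and let
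$a\downarrow0$. This gives $\vu^TS(\vbeta_0)\ge0$ for all $\vu$, so
$S(\vbeta_0)=\bm0$. For $\ell>1$ it then gives
$-\vu^T\nabla S(\vbeta_0)\vu\ge1/M$.
\end{proof}

\begin{lemma}\label{lem:basic}
(1) For $N\ge B$ independent copies of a variable with mean $\mu$ and variance at
most $\sigma^2$, we have $P(|\med_B-\mu|>3\sigma\sqrt{B/N})\le e^{-B/8}$.

(2) If $|y'-y|\le\lambda$, then $|T(y',\lambda)|\le|y|$ and
$|T(y',\lambda)-y|\le2\lambda$.

(3) If $h\le1$ and $|F^{(k)}|\le Ch^{\ell-k}$ for $0\le k\le\bar\ell$, then
$\|F\|_{(\ell)}\le2C$.
\end{lemma}

\begin{proof}
Each block has at least $N/(2B)$ observations. By Chebyshev's inequality its mean
violates the bound in (1) with probability at most $1/4$. Hoeffding's inequality
bounds the probability that half of the blocks do so. Part (2) is immediate. For
(3), note that
$|F^{(\bar\ell-1)}(t)-F^{(\bar\ell-1)}(t')|\le Ch^{\ell-\bar\ell+1}\min(2,|t-t'|/h)$.
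\end{proof}

\begin{lemma}\label{lem:margin}
Suppose that $\E(\vu^T\vz)^2\ge c$ and $\E(\vu^T\vz)^4\le C$ for unit $\vu$, and
that $\varrho(t\mid\vz)$ is bounded away from zero, uniformly in $\vz$, on each
bounded set of $t$. If $\|\vbeta_0\|_2\le R$ and
\begin{equation}\label{margin}
\tau(\vx)\,\sgn(t+\vz^T\vbeta_0)\ge c\min(|t+\vz^T\vbeta_0|,1)
\quad\text{for all }\vx,
\end{equation}
then \eqref{curv} holds for all $M$ above a constant that depends only on these
bounds and $R$.
\end{lemma}

\begin{proof}
Let $D=\vz^T(\vbeta_0-\vb)$ and $d=\|\vbeta_0-\vb\|_2\le3R$. At $t=-\vz^T\vb$ we
have $t+\vz^T\vbeta_0=D$. Hence
\[
(\vbeta_0-\vb)^TS(\vb)\ge c\,\E\{|D|\min(|D|,1)\,\varrho(-\vz^T\vb\mid\vz)\}.
\]
By the Paley--Zygmund inequality, $P(|D|\ge c'd)\ge2c'$ for a constant $c'>0$. By
Chebyshev's inequality, $P(|\vz^T\vb|>C')\le c'$ for a large constant $C'$. So the
integrand is at least a constant multiple of $d^2$ with probability at least $c'$.
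\end{proof}

\section{Proofs of results in Sections 3.1 and 3.2}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Take $c_1R\le1$ and $C_1\ge1$, so that $n_m\ge B$. The batch at step $m$ is
independent of $\vb_m$. By Lemmas~\ref{lem:kernel}(2) and \ref{lem:basic}(1), if
$C_1$ is large, each coordinate of the median in \eqref{iter} is within
$\lambda_m$ of the corresponding coordinate of $S_{0,h_m}(\vb_m)$, except with
probability $e^{-5L}$. There are at most $n$ steps and $p$ coordinates. All these
bounds therefore hold with probability at least $1-e^{-2L}$.

On that event we show by induction that $\|\vb_m-\vbeta_0\|_2\le r_m$. This is
true for $m=0$. By \eqref{curv} and Lemma~\ref{lem:kernel}(4),
\[
\|\vb_m+\eta S(\vb_m)-\vbeta_0\|_2^2\le(1-2\eta/M+\eta^2M^4)r_m^2=(1-M^{-6})r_m^2 .
\]
Let $\bm y=\vb_m+\eta S_{0,h_m}(\vb_m)$. Lemma~\ref{lem:kernel}(1) gives
$\|\bm y-\vbeta_0\|_2\le(1-M^{-6}/2+Cc_1)r_m$. Apply the first bound of
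Lemma~\ref{lem:basic}(2) off the support of $\vbeta_0$, and the second on it.
Since $\Pi$ does not increase the distance to $\vbeta_0$,
\[
\|\vb_{m+1}-\vbeta_0\|_2\le\|\bm y-\vbeta_0\|_2+2\sqrt s\,\lambda_m
\le\{1-M^{-6}/2+(C+2)c_1\}r_m\le r_{m+1}
\]
when $c_1$ is small.

Let $\vb_m$ be the last iterate. The batch sizes grow geometrically, so
$n/3<n_0+\cdots+n_m\le CsL\,r_m^{-(2\ell+1)/\ell}$. Thus $r_m\le Ch_*^\ell$. As
$\vbetah$ is a best $s$-sparse approximation of $\vb_m$, we have
$\|\vbetah-\vbeta_0\|_2\le2r_m$. The difference has at most $2s$ nonzero entries,
which gives the $l_1$ bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Condition on the first part of the sample, within the event of
Theorem~\ref{thm:est}. By Lemma~\ref{lem:kernel}(4),
$\|I+\eta\nabla S(\vbeta_0)\|\le1-M^{-6}$. By parts (1) and (4) of that lemma,
$\|H+\nabla S(\vbeta_0)\|$ is at most a constant times a positive power of $h_*$.
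Since $sL\le cn$ with $c$ small,
\begin{equation}\label{contract}
\|I-\eta H\|\le\kappa .
\end{equation}
The batch sizes in \eqref{neumann} sum to less than $n/3$. Because
$m_*=O\{\log(n/L)\}$ and $n/L$ is large, the $m$th batch has at least
$\max[B,n/\{12(m+1)^2\}]$ observations.

Suppose that $\|\vv_m\|_2\le\kappa^m$. By Lemmas~\ref{lem:kernel}(2) and
\ref{lem:basic}(1), if $C_2$ is large, the first argument of $T$ in
\eqref{neumann} is within $\mu_m$ of $(I-\eta H)\vv_m$ in maximum norm, except
with conditional probability $pe^{-5L}$. Lemma~\ref{lem:basic}(2) then gives
\[
\|\vv_{m+1}\|_2\le\|(I-\eta H)\vv_m\|_2\le\kappa^{m+1},\qquad
\|\vv_{m+1}-(I-\eta H)\vv_m\|_\infty\le2\mu_m .
\]
By induction and a union bound, this holds for all $m$ and $j$ with probability
at least $1-e^{-2L}$. It follows that $\|\vthetah_j\|_2\le\eta/(1-\kappa)$.
Moreover,
\[
H\vthetah_j=\ve_j-\vv_{m_*}+\sum_{m<m_*}\{\vv_{m+1}-(I-\eta H)\vv_m\}.
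\]
Hence $\|H\vthetah_j-\ve_j\|_\infty\le\kappa^{m_*}+2\sum_m\mu_m$. The lemma
follows because $\kappa^{m_*}\le L/n$ and $\sum_m(m+1)\kappa^m<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Note that $\rho_n=h_\kG^\ell+h_*^{2\ell-1}$. Taking $c$ small ensures that
$2e^{-2L}\le\alpha/2$ and $B_\kG\le n/3$. For $\ell=1$ the claim follows from
Theorem~\ref{thm:est}.

Let $\ell>1$. Condition on the first two parts of the sample, within the event of
Lemma~\ref{lem:inv}, and put $\vDelta=\vbeta_0-\vbetah$. Since
$S(\vbeta_0)=\bm0$, parts (1) and (3) of Lemma~\ref{lem:kernel} give
\[
\|S_{0,h}(\vbetah)-H\vDelta\|_2
\le C\big(h^\ell+h_*^{\ell-1}\|\vDelta\|_2+\|\vDelta\|_2^{\ell\wedge2}\big)
\le C(h^\ell+h_*^{2\ell-1}).
\]
The last step uses $\ell(\ell\wedge2)\ge2\ell-1$. Also,
\[
|(H\vthetah_j-\ve_j)^T\vDelta|\le C\sqrt{L/(nh_*^3)}\,\sqrt s\,h_*^\ell
=Ch_*^{2\ell-1}.
\]
The conditional mean of $\xi_{ij}$ is $\vthetah_j^TS_{0,h}(\vbetah)$. Therefore,
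for every $h$ and $j$,
\begin{equation}\label{bias}
|\widehat\beta_j+\E\xi_{ij}-\beta_{0j}|\le C(h^\ell+h_*^{2\ell-1}).
\end{equation}
The conditional variance of $\xi_{ij}$ is at most $C/h$. Take $h=h_\kG$. By
Lemma~\ref{lem:basic}(1) and a union bound, with probability at least
$1-\alpha/2$ all the medians in \eqref{debias} are within
$C\sqrt{B_\kG/(nh_\kG)}\le Ch_\kG^\ell$ of $\E\xi_{ij}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boot}]
We use Proposition 2.1, Corollary 4.2 and Lemma A.1 of \citet{CCK17}. Let
$X_1,\ldots,X_N$ be independent copies of a centered vector in $\mathbb R^d$.
Suppose that $\E X_{ij}^2\ge c$, that $\E|X_{ij}|^{2+k}\le D^k$ for $k=1,2$, and
that $\E\exp(|X_{ij}|/D)\le2$. Then the probabilities of rectangles under
$N^{-1/2}\sum_iX_i$ are within $C\{D^2\log^7(dN)/N\}^{1/6}$ of those under the
normal law with the same covariance. With probability at least $1-1/N$, the same
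holds for the Gaussian multiplier bootstrap. Moving the sides of a rectangle by
$a$ changes its normal probability by at most $Ca\sqrt{\log(2d)}$.

Condition as in the preceding proof, and let
$X_{ij}=\sqrt h\,(\xi_{ij}-\E\xi_{ij})$ for $j\in\kG$. The assumptions imply
$h\to0$ and $h_*\to0$. Lemma~\ref{lem:inv} gives $\ve_j^TH\vthetah_j\to1$, so
$c\le\|\vthetah_j\|_2\le C$. By (A4), $\E\xi_{ij}^2\ge c/h$, while $\E\xi_{ij}$ is
bounded. Thus $c\le\E X_{ij}^2\le C$. Integrating first over $t$ gives
$\E|X_{ij}|^{2+k}\le Ch^{-k/2}$. Also,
$|X_{ij}|\le Ch^{-1/2}|\Yw_i||\vz_i^T\vthetah_j|+C$. The cited results therefore
apply with $D=Ch^{-1/2}$, and the approximation errors tend to zero.

By \eqref{bias}, the bias moves the sides of the relevant rectangle by at most
$C\sqrt{nh}\,(h^\ell+h_*^{2\ell-1})$, which changes its probability by $o(1)$. This
proves the coverage statement. The order of $c^*_{1-\alpha}$ follows from the
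bound $C\sqrt{\log(2|\kG|)}$ on fixed quantiles of the normal maximum.
\end{proof}

\section{Proofs of results in Section 3.3}

We first explain how a change in $\tau$ defines a law. Let $P_0$ satisfy (B).
Attach to each observation an auxiliary variable $\Psi\in\{-C_0,C_0\}$ with
$\E_0(\Psi\mid\vx,A,Y)=\psi$. For a function $\delta(\vx)$ with
$|\delta|\le1/C_0$, consider the density $1+\delta(\vx)\Psi$ with respect to
$P_0$. It leaves the law of $(\vx,A)$ unchanged, changes the effect to
$\tau+\delta$, and at most doubles $\E(\Yw^2\mid\vx)$. Furthermore,
\begin{equation}\label{inner}
\E_0\{(1+\delta\Psi)(1+\delta'\Psi)\}=1+C_0^2\,\E(\delta\delta').
\end{equation}
Discarding auxiliary variables cannot increase a $\chi^2$ divergence. By
Lemma~\ref{lem:margin}, the new law lies in $\kPs$, for large $M$, provided that
$\|\delta(\cdot,\vz)\|_{(\ell)}\le C$ for all $\vz$ and that $\tau+\delta$
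satisfies \eqref{margin} for some $s$-sparse vector of norm at most $R$.

\begin{lemma}\label{lem:hide}
Let $P_0$ satisfy (B). The following holds for every sufficiently small constant
$\varepsilon>0$ and all sufficiently large $M$. Let $0<h\le1$,
$\gamma=\varepsilon h^\ell$, $|\vartheta|\le\varepsilon^2h^{2\ell-1}$ and
$1\le j\le p$. Let $\kN$ be a set of indices outside the support of $\vbeta_0$,
with $j\notin\kN$ if $\vartheta\ne0$. Let $1\le k\le\min(|\kN|,s/4)$.

For each $k$-subset $J$ of $\kN$ there is $P_J\in\kPs$, with the same law of
$\vx$ as $P_0$, whose coefficient vector is
$\vbeta_0+\gamma k^{-1/2}\sum_{i\in J}\ve_i+\vartheta\ve_j$. The average $\bar P$
of the product laws $P_J^n$ satisfies
\[
1+\chi^2(\bar P,P_0^n)\le
\exp\Big[\frac{k^2}{|\kN|}\big\{\exp(Cnh^{2\ell+1}/k)-1\big\}\Big].
\]
\end{lemma}

\begin{proof}
Write $\bar\vartheta=\varepsilon^2h^{2\ell-1}$, so that
$\gamma^2\le\bar\vartheta\le\gamma$. Put
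\[
r=t+\vz^T\vbeta_0,\quad w=k^{-1/2}\sum_{i\in J}z_i,\quad
y=\gamma w+\vartheta z_j,\quad h_w=h(1+|w|).
\]
The new index is $r+y$. Its coefficient vector is $s$-sparse, and has norm at most
$R$ when $\varepsilon\le R/4$. The variable $w$ is symmetric and independent of
$(r,\vartheta z_j)$, with $\E w^2=\E z_1^2$ and $\E w^4\le3$. For
$\varepsilon\le1/2$,
\begin{equation}\label{ybound}
|y|\le\gamma(1+|w|)\le\min(h_w/2,\ h_w^\ell).
\end{equation}
All derivatives below are in $r$, with $\vz$ fixed, and have order
$0\le i\le\bar\ell$.

\smallskip
\emph{Step 1: moving the boundary.} Let $\phi:\mathbb R\to[0,1]$ be infinitely
differentiable, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define
\[
F_1=\phi(r/h_w)\{f_0(r+y)-f_0(r)\}.
\]
By Leibniz's rule and \eqref{ybound},
$|F_1^{(i)}|\le C(|y|\wedge1)(h_w\wedge1)^{-i}\le C(h_w\wedge1)^{\ell-i}$. Also,
$r$ has a bounded density given $\vz$. With Lemma~\ref{lem:basic}(3), this gives
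\begin{equation}\label{F1a}
\|F_1\|_{(\ell)}\le C,\qquad \E F_1^2\le C\,\E(y^2h_w)\le Ch^{2\ell+1}.
\end{equation}
The function $f_0(r)+F_1$ is a convex combination of $f_0(r)$ and $f_0(r+y)$. The
first has positive weight only if $|r|>h_w\ge2|y|$. In that case $r$ has the sign
of $r+y$, and $|r|\ge\frac23|r+y|$. Hence
\begin{equation}\label{F1b}
\{f_0(r)+F_1\}\,\sgn(r+y)\ge\tfrac23c_0\min(|r+y|,1).
\end{equation}

\emph{Step 2: the average change is small.} Let $\bar F$ be the mean of $F_1$ over
$w$, with $(r,\vartheta z_j)$ fixed. Write
$f_0(r+y)-f_0(r)=\gamma wf_0'(r)+G$. By Taylor's theorem,
\[
|G^{(i)}|\le C(|\vartheta|+y^2)\le C\bar\vartheta(1+|w|)^2 .
\]
The term $\phi(r/h_w)\gamma wf_0'(r)$ is odd in $w$, so its mean is zero.
Therefore
\begin{equation}\label{Fbar}
|\bar F^{(i)}|\le C\bar\vartheta h^{-i}\,\E_w\{(1+|w|)^2I(|r|\le2h_w)\}
\le C\bar\vartheta h^{-i}(1+|r|/h)^{-2}.
\end{equation}

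\emph{Step 3: removing the average.} Choose a constant $w_0$ such that
$\E\{w^2I(|w|\le w_0)\}\ge\E z_1^2/2$, and set
\[
\omega(w)=\frac{wI(|w|\le w_0)}{\E\{w^2I(|w|\le w_0)\}},\qquad
F_2=\bar F\,\frac{(r+y)\,\omega(w)}{\gamma},\qquad \delta_J=F_1-F_2 .
\]
Since $\E\omega(w)=0$ and $\E\{w\omega(w)\}=1$, the mean of $F_2$ over $w$ is
$\bar F$. So the mean of $\delta_J$ over $w$ is exactly zero.

Where $\omega(w)\ne0$ we have $|r+y|\le Ch(1+|r|/h)$. Using \eqref{Fbar} and
$\bar\vartheta/\gamma=\varepsilon h^{\ell-1}$,
\[
|F_2^{(i)}|\le C\varepsilon h^{\ell-i}(1+|r|/h)^{-1},\qquad
|F_2|\le C\varepsilon\min(|r+y|,1),
\]
where $C$ does not depend on $\varepsilon$. Combine these bounds with \eqref{F1a}
and \eqref{F1b}. For small $\varepsilon$ we obtain $\|\delta_J\|_{(\ell)}\le C$,
$\E\delta_J^2\le Ch^{2\ell+1}$, and \eqref{margin} for $f_0(r)+\delta_J$ and the
index $r+y$. Also, $|\delta_J|\le2\sup|f_0|+C\varepsilon\le1/C_0$. Thus the
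density $1+\delta_J\Psi$ defines a law $P_J\in\kPs$.

\smallskip
\emph{Step 4: the divergence.} Condition on $t$ and on the $z_i$ with
$i\notin\kN$. Then $\delta_J$ is a centered symmetric function of the $k$
independent variables $(z_i)_{i\in J}$, and it is the same function for every $J$.
Let $\sigma_i^2$ be the variance of one term of order $i$ in its Hoeffding
decomposition. If $|J\cap J'|=a$, the conditional covariance of $\delta_J$ and
$\delta_{J'}$ is
\[
\sum_{i\ge1}\binom ai\sigma_i^2\le\frac ak\sum_{i\ge1}\binom ki\sigma_i^2 .
\]
Hence $0\le\E(\delta_J\delta_{J'})\le Ch^{2\ell+1}|J\cap J'|/k$. By \eqref{inner},
for independent uniform $J$ and $J'$,
\[
1+\chi^2(\bar P,P_0^n)\le\E\exp(\lambda|J\cap J'|),\qquad
\lambda=Cnh^{2\ell+1}/k .
\]
The moment generating function of the hypergeometric variable $|J\cap J'|$ is at
most that of a binomial variable with parameters $(k,k/|\kN|)$
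\citep[Theorem 4]{Hoe63}. The latter is at most
$\exp\{k^2(e^\lambda-1)/|\kN|\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:margin}, $P_0\in\kPs$. In Lemma~\ref{lem:hide}, with $C$ large,
choose $h$ by
\[
Cnh^{2\ell+1}=\alpha^2k\log(1+|\kN|/k^2).
\]
Then $h\le1$, because $sL\le n$. Since $(1+x)^{\alpha^2}\le1+\alpha^2x$, we get
$\chi^2(\bar P,P_0^n)\le e^{\alpha^2}-1$. The total variation distance between
$\bar P$ and $P_0^n$ is therefore at most $\alpha$. We use two choices of the
remaining parameters.

First take $\kN=\kG$, $k=1$ and $\vartheta=0$. Under each $P_J$, one coefficient in
$\kG$ equals $\varepsilon h^\ell$. This is at least a constant times the first
term of $\underline\rho_n$.

Next fix $j\in\kG$, and let $\kN$ consist of all other indices outside the support
of $\vbeta_0$. Take $k=\lfloor s/4\rfloor$ and
$\vartheta=\varepsilon^2h^{2\ell-1}$. Then $|\kN|\ge p/4$ and $k\ge s/8$. Under
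each $P_J$ the $j$th coefficient equals $\vartheta$. This is at least a constant
times the second term of $\underline\rho_n$.

For one of these choices, the coefficients in $\kG$ have maximum norm at least
$c\underline\rho_n$ under every $P_J$. An honest set contains a point of at least
this norm with $\bar P$-probability at least $1-\alpha$, and so with
$P_0$-probability at least $1-2\alpha$. It also contains $\bm0$ with
$P_0$-probability at least $1-\alpha$. This proves (1). A level-$\alpha$ test
rejects with $\bar P$-probability at most $2\alpha$, which proves (2). For (3),
reject $P_0$ when the estimator has maximum norm at least $c\underline\rho_n/2$.
The two error probabilities of this test sum to at least $1-\alpha>2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Take $P_0$ in (B) with $\vbeta_0=\bm0$, with $z_i$ uniform on $\{-1,1\}$, and with
$f_0(r)=c_0r$ on $[-1,1]$. Let $k=\lfloor s/5\rfloor$. We may assume that
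$k\ge64\log n$. Since $k\le(p-1)/4$, Lemma 4.10 of \citet{Mas07} provides $N$
subsets $J$ of $\{2,\ldots,p\}$, each of size $k$, such that
\[
|J\setminus J'|\ge k/4\quad(J\ne J'),\qquad
\log N\ge0.233\,k\log\{(p-1)/k\}\ge cs\log(ep/s).
\]
For small constants $c_2$ and $\varepsilon$, set
\[
h^{2\ell+1}=c_2\log N/n,\qquad \gamma=\varepsilon h^\ell,\qquad
\Omega=4\sqrt{\log n}/\gamma,\qquad \vartheta=\varepsilon\Omega^{-\ell}.
\]
Then $1/\Omega\le h\le1$, $\vartheta\Omega\le\varepsilon$ and
$\vartheta\ge c\rho_n'$.

\smallskip
\emph{Step 1: two families of laws.} Let $w=k^{-1/2}\sum_{i\in J}z_i$,
$r_0=t+\gamma w$ and $r_1=r_0+\vartheta z_1$. Let $F_J$ be the function $F_1$ in
the proof of Lemma~\ref{lem:hide}, with $r=t$ and $y=\gamma w$. By \eqref{F1a} and
\eqref{F1b}, the effect $\tau_J^0=f_0(t)+F_J$ defines a law in $\kPs$ with index
$r_0$. Under this law $\beta_{01}=0$.

Let $\chi(u)=\int_1^2\cos(\omega u)\,d\omega$. Then $\chi(0)=1$,
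$|\chi^{(i)}|\le2^i$ and $\int\chi^2<\infty$. Define
\[
G_J=c_0\vartheta z_1\chi(\Omega r_1),\qquad \tau_J^1=\tau_J^0+G_J .
\]
Lemma~\ref{lem:basic}(3), applied at scale $1/\Omega$, gives
$\|G_J\|_{(\ell)}\le C$. Also, $\E G_J^2\le C\vartheta^2/\Omega\le Ch^{2\ell+1}$.

We check \eqref{margin} for $\tau^1_J$ and the index $r_1$. If $|r_0|\le h/2$, then
$|t|\le h_w$, so $\tau_J^0=c_0r_0$ and
\[
\tau_J^1=c_0\big[r_1-\vartheta z_1\{1-\chi(\Omega r_1)\}\big],\qquad
\vartheta|1-\chi(\Omega r_1)|\le2\varepsilon|r_1| .
\]
If $|r_0|>h/2$, then $|r_1-r_0|$ and $|G_J|/c_0$ are both at most
$\varepsilon h\le2\varepsilon\min(|r_0|,1)$, and \eqref{F1b} applies. For small
$\varepsilon$, the effect $\tau_J^1$ therefore defines a law in $\kPs$ with
$\beta_{01}=\vartheta$.

\smallskip
\emph{Step 2: near orthogonality.} Let $J\ne J'$. The function $G_{J'}$ does not
involve the $z_i$ with $i\in J\setminus J'$. Averaging $\cos(\omega\Omega r_1)$
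over them produces the factor
$\cos(\omega\Omega\gamma/\sqrt k)^{|J\setminus J'|}$. For $1\le\omega\le2$ the
argument is at most one, and $0\le\cos x\le e^{-x^2/2}$ on $[0,1]$. Hence
\begin{equation}\label{orth}
|\E(G_JG_{J'})|\le C\exp(-\Omega^2\gamma^2/8)=Cn^{-2}.
\end{equation}

\emph{Step 3: comparison of the mixtures.} Attach to each observation a further
independent fair label $\zeta\in\{0,1\}$. For $a\in\{0,1\}$, the density
\[
1+2\Psi\{(1-\zeta)F_J+a\zeta G_J\}
\]
is nonnegative, and averaging it over $\zeta$ gives the law with effect
$\tau_J^a$. Let $\bar P_a$ be the law of the labeled sample when $J$ is uniform.

Condition on the labels, whose law does not depend on $(a,J)$. Let $\mathcal D_0$
and $\mathcal D_1$ be the subsamples with labels 0 and 1, and let $n_1$ be the
size of $\mathcal D_1$. The pair $(J,\mathcal D_0)$ has the same law for both
values of $a$. Let $\pi_J$ be the posterior probability of $J$ given
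$\mathcal D_0$. When $a=0$, the subsample $\mathcal D_1$ is an independent sample
from $P_0$. By \eqref{inner} and \eqref{orth},
\begin{align*}
1+\chi^2(\bar P_1,\bar P_0)
&=\E\sum_{J,J'}\pi_J\pi_{J'}\{1+4C_0^2\,\E(G_JG_{J'})\}^{n_1}\\
&\le(1+Cn^{-2})^n+\exp(Cnh^{2\ell+1})\,\E\max_J\pi_J .
\end{align*}
Let $\Lambda_J$ be the likelihood ratio of $\mathcal D_0$ under $J$, relative to
$P_0$. By \eqref{inner} and \eqref{F1a},
\[
\E\max_J\pi_J=\frac1N\,\E_0\max_J\Lambda_J
\le\frac1N\Big(\sum_J\E_0\Lambda_J^2\Big)^{1/2}
\le N^{-1/2}\exp(Cnh^{2\ell+1}).
\]
For small $c_2$, we conclude that
$\chi^2(\bar P_1,\bar P_0)\le C/n+N^{-1/4}\to0$. The two mixtures are thus within
$\alpha$ in total variation for large $n$, while $\beta_{01}$ equals $0$ under one
and $\vartheta$ under the other. The last paragraph of the proof of
Theorem~\ref{thm:lower} now applies, with $\bar P_0$ in place of $P_0^n$.
\end{proof}

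\section{Proof of the result in Section 3.4}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Here $s=p$ and $L=\log n$. For $\ell=1$, use Theorem~\ref{thm:est}. Let $\ell>1$,
and compute $\vbetah$ from the first part of the sample. All maps below are
evaluated at $\vbetah$.

\smallskip
\emph{Step 1: a preconditioner.} We use Theorem 3.1 of \citet{Min18}. Given $N$
independent copies of a symmetric $p\times p$ matrix $X$ with
$\|\E X^2\|\le\sigma^2$, and $x>0$, it provides a spectrally truncated mean that
is within $\sigma\sqrt{2x/N}$ of $\E X$ in operator norm, with probability at
least $1-2pe^{-x}$.

Apply it to $X=-U_{1,h_*}$ on the second part of the sample, with $x=3L$. By
Lemma~\ref{lem:kernel}(2) we may take $\sigma^2=Cp\,h_*^{-3}$. This gives
$\widehat H$ with $\|\widehat H-H\|\le Ch_*^{\ell-1}$. By \eqref{contract}, the
matrix $Q=\widehat H^{-1}$ satisfies $\|Q\|\le C$ and $\|I-QH\|\le Ch_*^{\ell-1}$.
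We condition on the first two parts, within the event that these bounds and
Theorem~\ref{thm:est} hold. It has probability at least $1-\alpha/2$.

\smallskip
\emph{Step 2: a finite expansion.} Define $k$-linear maps $A_k$ by
\[
\Phi(\vv)=\vv+Q\sum_{0\le k<\ell}\nabla^kS[\vv,\ldots,\vv]/k!
=\sum_{0\le k<\ell}A_k[\vv,\ldots,\vv].
\]
Let $\vDelta=\vbeta_0-\vbetah$. By Lemma~\ref{lem:kernel},
$\|\Phi(\vDelta)-\vDelta\|_2\le Ch_*^{\ell^2}$, and $\Phi$ has Lipschitz constant
$O(h_*^{\ell-1})$ on balls of radius $O(h_*^\ell)$ about the origin. Its
$\bar\ell$th iterate therefore satisfies
\begin{equation}\label{fixed}
\|\Phi^{\circ\bar\ell}(\bm0)-\vDelta\|_2
\le C\big(h_*^{\ell+\bar\ell(\ell-1)}+h_*^{\ell^2}\big)\le Ch_*^{\ell^2}.
\end{equation}
By multilinearity, $\Phi^{\circ\bar\ell}(\bm0)$ is a sum of terms indexed by rooted
ordered trees. A leaf has the value $A_0$, and a node with $k$ children applies
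$A_k$ to their values. The number of trees and their sizes are at most a constant
$N_0$ that depends only on $\ell$.

\smallskip
\emph{Step 3: resolutions.} Let $h_{(l)}=2^{-l}h_*$. Write
$A_k=\sum_{l\ge0}A_{k,l}$, where
\[
A_{k,0}=I(k=1)\,I+QS_{k,h_*}/k!,\qquad
A_{k,l}=Q(S_{k,h_{(l)}}-S_{k,h_{(l-1)}})/k!\quad(l\ge1).
\]
Put $a_{k,l}=h_{(l)}^{\ell-k}$, except that $a_{k,0}=1$ for $k\ge2$. By
Lemma~\ref{lem:kernel} and Step 1, $\|A_{k,l}\|\le Ca_{k,l}$.

Divide the third part of the sample into $N_0$ batches of size of order $n$.
Replacing each $S_{k,h}$ by the mean of $U_{k,h}$ on one batch gives an unbiased
estimator $\widehat A_{k,l}$. Since $nh_*^{2\ell+1}\ge p$,
Lemma~\ref{lem:kernel}(2) gives, for unit vectors,
\begin{equation}\label{nodevar}
\mathrm{Var}\{\vu^T\widehat A_{k,l}[\vv_1,\ldots,\vv_k]\}
\le\frac{C}{nh_{(l)}^{2k+1}}\le\frac Cp\,a_{k,l}^2\,2^{(2\ell+1)l}.
\end{equation}

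Expand each tree by assigning a level $l$ to each node. The resulting series
converges absolutely. For a labeled tree, let $a$ be the product of the
$a_{k,l}$ over its nodes, and let $\Lambda$ be the sum of its levels. Its value
has norm at most $Ca$. Estimate this value by $\widehat\vv$, using a different
batch at each node. Then $\widehat\vv$ is unbiased. We claim that
\begin{equation}\label{treevar}
\|\mathrm{Cov}(\widehat\vv)\|\le\frac Cp\,a^22^{(2\ell+1)\Lambda},
\quad\text{and hence}\quad
\E\|\widehat\vv\|_2^2\le Ca^22^{(2\ell+1)\Lambda}.
\end{equation}
For a leaf this is \eqref{nodevar}. Otherwise write
$\widehat\vv=\widehat A[\widehat\vv_1,\ldots,\widehat\vv_k]$, where $\widehat A$
and the $\widehat\vv_i$ are independent, with means $A$ and $\vv_i$. Then
\[
\widehat\vv-\E\widehat\vv=(\widehat A-A)[\widehat\vv_1,\ldots,\widehat\vv_k]
+\sum_{i=1}^kA[\vv_1,\ldots,\vv_{i-1},\widehat\vv_i-\vv_i,
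\widehat\vv_{i+1},\ldots,\widehat\vv_k].
\]
Take the inner product with a unit vector. The first term has second moment at
most $\prod_i\E\|\widehat\vv_i\|_2^2$ times the bound \eqref{nodevar}. The $i$th
term of the sum has second moment at most
$\|A\|^2\|\mathrm{Cov}(\widehat\vv_i)\|\prod_{i'\ne i}\E\|\widehat\vv_{i'}\|_2^2$.
So \eqref{treevar} follows by induction.

\smallskip
\emph{Step 4: truncation.} Let $g=p^{-1/(2\ell+1)}$. Define $\check\beta_j$ as
$\widehat\beta_j$ plus the sum of $\ve_j^T\widehat\vv$ over the labeled trees with
$g2^\Lambda\le1$. There are at most $CL^{N_0}$ such trees, so the estimator is
computable in polynomial time.

Consider any labeled tree. Let $k$ be the largest number of children of a node
with positive level, and put $k=0$ if there is no such node. Every leaf
contributes a factor $h_*^\ell$ to $a$. If $k\ge1$, the tree has at least $k$
leaves, and the node in question contributes a factor $h_*^{\ell-k}$. A node of
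level $l$ contributes a further factor of at most $2^{-(\ell-k)l}$. In all cases,
\[
a\le h_*^{\ell-k+k\ell}\,2^{-(\ell-k)\Lambda}
=\{(h_*g)^\ell\}^{1-k/\ell}\{h_*^{\ell^2}\}^{k/\ell}(g2^\Lambda)^{-(\ell-k)}
\le\rho\,(g2^\Lambda)^{-(\ell-k)},
\]
where
\[\rho=(h_*g)^\ell+h_*^{\ell^2}
=(L/n)^{\ell/(2\ell+1)}+(pL/n)^{\ell^2/(2\ell+1)}.
\]
For a retained tree, \eqref{treevar} bounds the standard deviation of
$\ve_j^T\widehat\vv$ by $Ca(g2^\Lambda)^{\ell+1/2}\le C\rho$. At most
$N_0(\Lambda+1)^{N_0}$ labeled trees have total level $\Lambda$, and
$\ell-k\ge\ell-\bar\ell+1>0$. The omitted trees therefore contribute at most
\[
C\rho\sum_{\Lambda:\,g2^\Lambda>1}(\Lambda+1)^{N_0}
(g2^\Lambda)^{-(\ell-\bar\ell+1)}\le CL^{N_0}\rho .
\]
Together with \eqref{fixed}, this shows that the conditional root mean squared
error of $\check\beta_j$ is at most $CL^{N_0}\rho$. Chebyshev's inequality, at
level $\alpha/2$, completes the proof.
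\end{proof}

\end{document}
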